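# Tight bounds for bounded-space bin packing by selection from weight classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear bin packing algorithm of Berghammer and Reuter splits the objects into weight classes, repeatedly takes an arbitrary object from a class of its choice, and keeps two bins open. We determine, without complexity assumptions, how far this method can be pushed. Consider algorithms for $n$ objects that use finitely many weight classes fixed in advance, keep $o(n)$ bins open, and are deterministic except that an adversary picks each object from the requested class. If their prior knowledge of the multiset of weights is limited to any number of bits depending only on $n$, the best asymptotic approximation factor is exactly $\frac32$. With $k\ge4$ open bins, the best guarantee is then $\frac32\mathrm{opt}-\Theta(\sqrt{k\cdot\mathrm{opt}})$ for large opt. If all weights are known, the best factor is exactly $\frac54$. If $r$ classes may be chosen after seeing the input, the factor is at least $1+\frac1{2r}$, which is tight when all weights exceed a third of the capacity.

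*Keywords:* Bin packing; Approximation algorithm; Lower bound; Bounded space; Non-deterministic selection

## 1. Introduction

In the bin packing problem, $n$ weighted objects have to be distributed over as few bins of capacity $c$ as possible. Berghammer and Reuter [2] formally developed a linear algorithm that never uses more than $\frac32$ times the optimal number opt of bins. Another algorithm with these properties is due to Zhang, Cai and Wong [11].

As an absolute approximation factor, $\frac32$ is optimal for polynomial algorithms unless $P=NP$. The reason is that two bins are hard to tell from three, which says nothing about large instances. For these one considers the asymptotic factor, the limit superior of the worst ratio as opt grows. Here linear time permits the factors $\frac43$ (Martel [8]), $\frac54$ (Békési, Galambos and Kellerer [1]) and even $1+\varepsilon$ (Fernandez de la Vega and Lueker [4]). These three algorithms, however, access objects according to their rank by weight.

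The program of [2] needs much less. It forms the sets $S$ and $L$ of small and large objects and keeps two bins open. It obtains objects only through the non-deterministic statements $u:\in S$ and $u:\in L$, and its guarantee holds whichever objects they return. We call algorithms of this kind *selection algorithms* and ask what they gain from more classes, more open bins, or more knowledge of the input. The knowledge is modelled as a *note*, written by a preparation stage of unlimited power.

We prove the following results for selection algorithms that are deterministic apart from the selection and keep $o(n)$ bins open.

1. Let the classes be fixed in advance, and let the note describe the multiset of weights in a number of bits bounded by any function of $n$. Then the asymptotic factor is at least $\frac32$, so the factor of [2] is optimal. With a constant number $k\ge4$ of open bins, the best guarantee for large opt is $\frac32\mathrm{opt}-\Theta(\sqrt{k\cdot\mathrm{opt}})$. It is attained in linear time without a note.
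2. With fixed classes and an arbitrary note, the best asymptotic factor is exactly $\frac54$. A note of four weights and a constant number of counters attains it.
3. With $r$ classes that may depend on the whole input, and an arbitrary note, the asymptotic factor is at least $1+\frac1{2r}$. This is exact for weights above $c/3$.

For a single class, selection algorithms are bounded-space online algorithms. Without prior knowledge their optimal factor is $1.691\ldots$, by Lee and Lee [7]. The closest lower bounds we know for algorithms with a choice of the next object are those of Fujiwara, Atsumi and Yamamoto [5]. They allow either end of the sorted input to be taken and obtain $\frac54$ for one open bin and $\frac76$ for a bounded number, against an upper bound of $\frac32$. Since they prescribe the order of the objects, their model differs from ours. Prior knowledge has been studied for online algorithms in the form of weight estimates [6] and advice [3,9]. A constant number of advice bits per object gives the factor $1+\varepsilon$ [9]. That advice refers to the order of arrival, which our note cannot do.

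Section 2 specifies the model. Sections 3 and 4 contain the lower and the upper bound of the first result. The lower bounds of the other two results are proved in Section 5, and the matching algorithms are developed in Section 6.

## 2. Specification of the model

An instance $(U,c)$ has a capacity $c\in\mathbb N$ and $n$ objects $u\in U$ with real weights $0<w(u)\le c$. We abbreviate $\mathrm{opt}(U,c)$ to opt. An object is *large* if $w(u)>c/2$ and *medium* if $c/3<w(u)\le c/2$. A bin is *mixed* if it contains a large and a medium object.

A *selection algorithm* has two stages, neither of which is limited in time or memory.

- The *preparation* reads the instance, splits $U$ into numbered classes, and writes a note.
- The *packing stage* receives $c$, the note, and the cardinalities of the classes. It may execute $u:\in C$ for a non-empty class $C$. This removes some object $u$ from $C$ and reveals only its weight. The object must be put into an open or a new bin. A bin may be closed at any time and never changes afterwards.

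All other steps are deterministic. A guarantee must hold for every *run*, that is, for every way of answering the selections. The algorithm is *$k$-bounded* if at most $k=k(n)$ bins are open at any time. Our lower bounds remain valid if objects may be moved between open bins. Our algorithms never move an object.

The classes are *fixed* if the class of $u$ is $\kappa(c,n,w(u))\in\{1,\dots,r(n)\}$ for some functions $\kappa$ and $r$. They need not be intervals. The note is *finite* if it is determined by $c$ and the multiset of weights and consists of at most $s(n)$ bits, for some function $s$. For example, a finite note may contain the first $2^n$ binary digits of every $w(u)/c$, together with an optimal packing in which the objects are named by their ranks. The final program of [2] is 2-bounded, has two fixed classes, and has an empty note.

Both lower bound proofs use instances with $m$ large objects, $m$ medium objects, and no others. If a packing $P$ of such an instance has $z$ mixed bins, then

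$$|P|\ \ge\ m+\frac{m-z}2\ =\ \frac{3m-z}2. \tag{1}$$

Suppose that a run of a $k$-bounded algorithm on such an instance is cut into phases at $t$ moments. Call a mixed bin *delayed* if its two objects were selected in different phases. The earlier object lies in an open bin at the end of its phase, and $k$ bins hold at most $2k$ objects. Hence

$$\text{at most } 2kt \text{ mixed bins are delayed.} \tag{2}$$

For the upper bounds we use the harmonic weights of [7], which we call prices: $p(u)=1/j$ if $c/(j+1)<w(u)\le c/j$. The price of a set is the sum of the prices of its objects. Light objects are treated by the following standard device.

**Lemma 2.1.** *Let $d\ge2$. Suppose that a $k$-bounded selection algorithm packs the objects heavier than $c/d$ into at most $m$ bins. With one additional fixed class, a $k$-bounded selection algorithm packs all objects into at most $\max\{m,\frac d{d-1}\mathrm{opt}+1\}$ bins.*

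**Proof.** Let the class $Z$ contain the objects of weight at most $c/d$. Before closing a bin, add objects from $Z$ while $Z\ne\emptyset$ and the load is at most $(1-1/d)c$. At the end, pack the rest of $Z$ into fresh bins in the same way. If a fresh bin is needed, all bins but the last have load above $(1-1/d)c$. ∎

## 3. A lower bound for finite notes

Fix $N\ge1$ and an even number $b\ge2$, and put $n=2Nb$. A *level* is an integer $x$ with $c/3<x\le c/2$. For a set $X$ of $N$ levels, the instance $I(X)$ contains, for every $x\in X$, exactly $b$ medium objects of weight $x$ and $b$ large objects of weight $c+1-x$. Then

$$\text{a medium object of level }x\text{ fits with a large one of level }y\iff x<y. \tag{3}$$

We can pack the medium objects of each level with the large objects of the next level, and those of the top level in pairs. Therefore

$$Nb\le\mathrm{opt}\le Nb+b/2. \tag{4}$$

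We first make the note useless, in the way Yao [10] used Ramsey's theorem for table searching. The theorem states that for all $N,h,g$, every colouring of the $N$-element subsets of a sufficiently large finite set with $g$ colours is constant on the $N$-element subsets of some $h$-element set. We then choose the levels by repeated halving, a device also used for online bin packing in [3].

**Theorem 3.1.** *Consider a $k$-bounded selection algorithm with fixed classes and a finite note. For every sufficiently large $c$, it has a run on some instance $I(X)$ that uses at least $\frac32Nb-kN$ bins.*

**Proof.** Colour each level $x$ by the pair of classes assigned to the weights $x$ and $c+1-x$. There are at most $r(n)^2$ colours. Keep the levels of a most frequent colour, and colour each $N$-element set $X$ of them by the note for $I(X)$. The number of possible notes is bounded independently of $c$. For large $c$, Ramsey's theorem therefore gives a set $H$ of $2^N-1$ such levels for which all instances $I(X)$ with $X\subseteq H$ have the same note. On all these instances the packing stage starts with the same information. One class holds all medium objects, and one class, possibly the same, holds all large objects.

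We construct $X$ and the run together, starting with $H_1=H$. For $j=1,\dots,N$, the set $H_j$ has $2^{N-j+1}-1$ elements, and $x_j$ is its median. In phase $j$ we answer every selection with an object of level $x_j$ from the requested class. The phase ends as soon as one of the following occurs.

- All $b$ medium objects of level $x_j$ have been selected. We call $x_j$ *low* and put $H_{j+1}=\{x\in H_j:x>x_j\}$.
- All $b$ large objects of level $x_j$ have been selected. We call $x_j$ *high* and put $H_{j+1}=\{x\in H_j:x<x_j\}$.

Until then, objects of both kinds are available. At every moment the answers are consistent with some $I(X)$, $X\subseteq H$. So the algorithm must continue to select, and each phase ends.

After phase $N$, let $X=\{x_1,\dots,x_N\}$. We have constructed the beginning of a run on $I(X)$. In a final phase we hand out the remaining objects arbitrarily.

By (3), no medium and large object selected in the same phase $j\le N$ fit together. The final phase contains only medium objects of high levels and large objects of low levels. Every low level is smaller than every high level, because all levels chosen after a low one lie above it and all levels chosen after a high one lie below it. So (3) excludes a fitting pair in the final phase, too.

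Thus all mixed bins are delayed. By (2) there are at most $2kN$ of them, and (1) gives the claim. ∎

**Theorem 3.2.** *Consider a $k$-bounded selection algorithm with fixed classes and a finite note. If $k=o(n)$, its asymptotic factor is at least $\frac32$. If $k$ is constant, there are instances with arbitrarily large* opt *on which some run uses at least*
$$\tfrac32\,\mathrm{opt}-2\sqrt{k\cdot\mathrm{opt}}$$
*bins.*

**Proof.** For fixed $N$ and $b\to\infty$, Theorem 3.1 and (4) show that the factor is at least $3N/(2N+1)$. This tends to $\frac32$ as $N$ grows.

For constant $k$, choose $b=2kN$, so that $\mathrm{opt}\ge2kN^2$. The number of bins falls short of $\frac32\mathrm{opt}$ by at most
$$\tfrac34b+kN=\tfrac52kN\le\tfrac52\sqrt{k\cdot\mathrm{opt}/2}<2\sqrt{k\cdot\mathrm{opt}}.\qquad∎$$

Ramsey's theorem makes $c$ very large, but it is needed only for the note. With an empty note and $r$ classes, $c\ge6r^22^N$ suffices. In that case, integer weights of $O(1/\varepsilon+\log r)$ bits already force the factor $\frac32-\varepsilon$.

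## 4. A linear algorithm that gains the square-root term

We now show that the square-root term of Theorem 3.2 has the right order. Fix $q\ge1$. Let $L$, $M$ and $T$ be the classes of the objects with prices $1$, $\frac12$ and $\frac13$. The other objects will be added by Lemma 2.1.

The program lets up to $q$ large and $q$ medium objects *wait* for a partner, each in an open bin of its own. To *match* an object means to put it into the bin of a waiting object with which it fits and to close that bin. An object stops waiting when it receives a partner or is *dismissed*. The bin of a dismissed medium object stays open as the *spare bin*.

```
while L ≠ ∅ and M ≠ ∅ do
  u :∈ L;
  if u fits with a waiting medium object then match u
  else let u wait;
       v :∈ M;
       if v fits with a waiting large object then match v
       else if there is a spare bin then put v into it and close it
            else let v wait fi fi fi;
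  if q+1 large objects wait
     then dismiss a heaviest one and close its bin fi;
  if q+1 medium objects wait
     then dismiss a heaviest one; its bin becomes the spare bin fi od;
close all bins;
pack the rest of L singly, the rest of M in pairs, and T in triples
```

A medium object starts to wait only if there is no spare bin. Hence there is at most one spare bin, and at most $2q+2$ bins are open. The two fit tests maintain the invariant

$$\text{no waiting large object fits with a waiting medium object.} \tag{5}$$

An iteration *succeeds* if it matches an object, and *fails* otherwise. Let $z$ iterations succeed and $f$ fail. Fix an optimal packing, let $a$ be its number of mixed bins, and put $\delta=\mathrm{opt}-a$. An iteration takes at most one object from each class, and the loop exhausts $L$ or $M$. This gives

$$a\le f+z. \tag{6}$$

Delete the $q$th, $2q$th, … successful iteration. The other iterations fall into at most $z/q+1$ *rounds* of consecutive iterations, each with at most $q-1$ successes. The decisive property is that a long round forces $z$ or $\delta$ to be large.

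**Lemma 4.1.** *A round contains at most $2z+4\delta+6q$ failed iterations.*

**Proof.** We first show that a large and a medium object dismissed in the same round do not fit together. Let $o$ be the one dismissed first and $o'$ the other. Count the waiting objects of the same kind as $o$ that are no heavier than $o$. Just after the dismissal of $o$ there are $q$ of them. A success removes at most one. A dismissal either removes none of them or leaves $q$ of them. So at least one is waiting just before $o'$ is dismissed. By (5) it does not fit with $o'$, and hence neither does $o$.

Let the round contain $t$ failed iterations. Between two uses of a spare bin, some medium object starts to wait. Thus both $u$ and $v$ start to wait in at least $(t-1)/2$ of these iterations. At most $q-1$ waiting objects receive a partner during the round, and at most $2q$ objects are waiting at its end. So in at least $(t-1)/2-(3q-1)\ge t/2-3q$ failed iterations, both selected objects are dismissed within the round.

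Let $\theta$ be the least weight of a medium object dismissed in the round, or $c/2$ if there is none. Call a medium object *heavy* if its weight is at least $\theta$, and a large object *heavy* if its weight exceeds $c-\theta$. The two objects of any failed iteration of the run do not fit together, so at least one of them is heavy. In the iterations just counted, both are heavy.

On the other hand, a mixed bin of the optimal packing holds at most one heavy object, and any other bin holds at most two. With (6) we obtain
$$f+t/2-3q\ \le\ a+2\delta\ \le\ f+z+2\delta.\qquad∎$$

**Theorem 4.2.** *For every $q\ge1$ there is a $(2q+2)$-bounded selection algorithm with four fixed classes and an empty note that uses at most*
$$\tfrac32\,\mathrm{opt}-\tfrac18\sqrt{q\cdot\mathrm{opt}}+q+2$$
*bins. For fixed $q$ its running time is linear.*

**Proof.** Consider only the objects of $L\cup M\cup T$. A mixed bin has price $\frac32$ and any other feasible bin has price at most $\frac43$. So the total price is at most $\frac32\mathrm{opt}-\delta/6$.

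The program produces $z$ bins of price $\frac32$. Its other bins have price 1, except for at most $q+2$ bins with a single medium object and one incomplete triple. With $y=3z+\delta$, the number of bins is therefore at most

$$\tfrac32\,\mathrm{opt}-\tfrac y6+\tfrac q2+\tfrac53. \tag{7}$$

From (6) and Lemma 4.1 we calculate
$$
\begin{aligned}
q\cdot\mathrm{opt}&\le qf+q(z+\delta)\\
&\le(z+q)(2z+4\delta+6q)+q(z+\delta)\\
&\le(z+q)(3z+5\delta+6q)\\
&\le\tfrac53(y+3q)^2.
\end{aligned}
$$
Hence $y\ge\frac34\sqrt{q\cdot\mathrm{opt}}-3q$, and (7) is at most the claimed bound. That bound is at least $\frac43\mathrm{opt}+1$, since $\sqrt{q\cdot\mathrm{opt}}\le(q+\mathrm{opt})/2$. Lemma 2.1 with $d=4$ therefore extends it to all objects. Each object is processed in time $O(q)$. ∎

For $k\ge4$, the choice $q=\lfloor k/2\rfloor-1$ and Theorem 3.2 give the first result of the introduction.

## 5. A lower bound for arbitrary notes

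From now on the note may contain all weights, so the adversary has nothing to hide. It can still prevent suitable partners from being available at the same time.

Let $c/3<x_1<\dots<x_r<c/2$. The instance $J$ contains, for each *level* $i\in\{1,\dots,r\}$, exactly $b$ medium objects of weight $x_i$ and $b$ large objects of weight $c-x_i$. We have $\mathrm{opt}=rb$. A medium object of level $i$ fits with a large object of level $j$ if and only if $i\le j$.

**Theorem 5.1.** *If a $k$-bounded selection algorithm splits $J$ into at most $r$ non-empty classes, then some run uses at least $(1+\frac1{2r})\mathrm{opt}-2kr^2$ bins.*

**Proof.** The adversary maintains a set $\mathcal C$ of *active classes* and a set $Y$ of *active levels*, with the invariants

$$\text{every unselected object of an active level lies in an active class,} \tag{8}$$
$$|Y|\ge|\mathcal C|\quad\text{and}\quad Y\ne\emptyset. \tag{9}$$

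They are established by activating all levels and all non-empty classes.

For $\mathcal D\subseteq\mathcal C$, let $\Gamma(\mathcal D)$ be the set of active levels that occur among the unselected objects of the classes in $\mathcal D$. Before each phase, as long as some $\mathcal D$ satisfies $|\Gamma(\mathcal D)|<|\mathcal D|$, the adversary deactivates the classes in $\mathcal D$ and the levels in $\Gamma(\mathcal D)$. This maintains (8). It also maintains (9), because afterwards $|Y|>|\mathcal C|$.

When no such $\mathcal D$ remains, Hall's theorem gives distinct representatives for the sets $\Gamma(\{C\})$. Thus we can choose an unselected object $u_C$ in every active class $C$ so that the levels of these objects are active and pairwise distinct.

During the phase, a selection from an active class $C$ is answered with an object of weight $w(u_C)$. Other selections are answered arbitrarily. The phase ends when some active class $C$ has no object of this weight left. If no class is active, it lasts until the end of the run. Each cut exhausts one of at most $2r^2$ combinations of a class and a weight. By (2), at most $4kr^2$ mixed bins are delayed.

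By (9), some level $i$ stays active throughout. By (8), the objects of level $i$ selected in one phase come from a single class and have a single weight. Therefore a mixed bin with two objects of level $i$ is delayed. Every other mixed bin contains a medium object of a level below $i$ or a large object of a level above $i$, and there are only $(r-1)b$ such objects. So $z\le(r-1)b+4kr^2$, and (1) gives at least $rb+b/2-2kr^2$ bins. ∎

**Theorem 5.2.** *Consider an $o(n)$-bounded selection algorithm with an arbitrary note.*

*(a) If it uses at most $r$ classes, for a constant $r$, its asymptotic factor is at least $1+\frac1{2r}$.*

*(b) If its classes are fixed, however many there are, its asymptotic factor is at least $\frac54$.*

*Both bounds hold even when all weights exceed $c/3$.*

**Proof.** For (a), let $b\to\infty$ in Theorem 5.1.

For (b), put $n=4b$. By the pigeonhole principle there are $x_1<x_2$ in $(c/3,c/2)$ such that the weights $x_1,x_2$ share a class and the weights $c-x_1,c-x_2$ share a class. The corresponding instance $J$ has two levels and at most two non-empty classes. Theorem 5.1 gives at least $\frac54\mathrm{opt}-8k$ bins. ∎

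## 6. Algorithms for arbitrary notes

Both algorithms of this section let the preparation derive a plan from an optimal packing. We first explain how a plan is executed. The difficulty is that a selection may return an object intended for a different bin from the one we want to complete.

A *pattern* describes some number of bins of the same form. It has two *sides*, which are sets of objects. Each of its bins has a prescribed number of places for either side, and each side has exactly as many objects as places in total. Each side has a *bound* that none of its weights exceeds. The bounds of the places in one bin sum to at most $c$. The *saving* of a pattern is the price of its objects minus the number of its bins.

A *plan* is a list of patterns whose sides are pairwise disjoint. Patterns with no bins are omitted. The remaining objects are *leftovers*. Leftovers of price $1/j$ are packed $j$ to a bin, with one open bin for each price. Hence a plan needs at most

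$$\text{total price}-\text{total saving}+\sum_j\Bigl(1-\frac1j\Bigr) \tag{10}$$

bins, where the sum ranges over the prices $1/j$ that occur.

The note records the form and the bounds of each pattern. It also records *quotas*: for each side, class and price, the number of objects of that side having this class and price. For this purpose the leftovers count as a side with bound $c$.

When $u$ is selected, we consider the sides with a positive quota for its class and price. We assign $u$ to one with the least bound that is at least $w(u)$, and decrease that quota. This maintains the invariant that the unselected objects can be distributed in accordance with all quotas and bounds. Indeed, suppose that such a distribution gives $u$ to the side $A'$ while we choose $A\neq A'$. The bound of $A$ is at most that of $A'$. So an object of the same class and price that was given to $A$ can take the place of $u$.

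An object assigned to a pattern goes into the open bin of that pattern. This bin is opened when needed and closed when all its places are taken. A side is *full* if the open bin of its pattern exists and has no free place for it. A class is *blocked* by a pattern if, in the plan, it meets a side of that pattern which is now full. The packing stage repeatedly selects from any non-empty class that is not blocked.

In this way every selected object finds a place, and each pattern needs only one open bin. It remains to exclude that all non-empty classes are blocked. Since complete bins are closed and sides have as many objects as places, we have:

$$\text{the side opposite to a full side is not full and has a positive quota for a non-empty class.} \tag{11}$$

If each side of a pattern lies within one class, we regard the pattern as an edge between the two classes.

**Lemma 6.1.** *Suppose that the classes of a set $\mathcal F$ are currently blocked only by patterns that are edges of a forest on $\mathcal F$. If $\mathcal F$ contains a non-empty class, it contains a non-empty class that is not blocked.*

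**Proof.** Start at a non-empty class. While the current class is blocked, move along a pattern that blocks it. By (11), the class reached is non-empty and is not blocked by the same pattern. So the walk never turns back, and in a forest it must stop. ∎

Our first plan is a path. It is obtained by shifting groups, as in the linear grouping of [4].

**Theorem 6.2.** *For every $r\ge1$ there is an $(r+1)$-bounded selection algorithm with $r$ input-dependent classes and an unrestricted note that uses at most $(1+\frac1{2r})\mathrm{opt}+\frac r2$ bins whenever all weights exceed $c/3$.*

**Proof.** Order the $a$ mixed bins of an optimal packing by non-decreasing weight of their medium objects. Put $h=\lfloor a/r\rfloor$, and let $G_1,\dots,G_r$ be consecutive groups of $h$ of these bins. Class $i$ receives the objects of $G_i$. All other objects are added to class 1.

For $i<r$, let $\theta_i$ be the greatest medium weight in $G_i$. Pattern $i$ pairs the medium objects of $G_i$, with bound $\theta_i$, and the large objects of $G_{i+1}$, with bound $c-\theta_i$. The patterns form a path, so by Lemma 6.1 the plan can be executed. It needs $r-1$ open bins for the patterns and two for the leftovers.

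The total price is at most $\mathrm{opt}+a/2$. By (10) the number of bins is at most
$$\mathrm{opt}+\frac a2-\frac{(r-1)h}2+\frac12\ \le\ \mathrm{opt}+\frac a{2r}+\frac r2,$$
and $a\le\mathrm{opt}$. ∎

We turn to fixed classes and arbitrary weights. Combining the lighter parts of weight classes is an idea of Martel [8], which was carried to the factor $\frac54$ in [1]. Here we must also choose the combinations so that no order of selection can block them.

**Theorem 6.3.** *There is a 10-bounded selection algorithm with eight fixed classes that uses at most $\frac54\mathrm{opt}+3$ bins. Its note consists of at most four weights of the instance and a constant number of integers between $0$ and $n$.*

**Proof.** Scale the capacity to 1. By Lemma 2.1 with $d=5$, it suffices to pack the objects heavier than $\frac15$. We use the seven classes
$$
\begin{gathered}
Q=(\tfrac15,\tfrac14],\quad T=(\tfrac14,\tfrac13],\quad M_1=(\tfrac13,\tfrac25],\quad M_2=(\tfrac25,\tfrac12],\\
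L_1=(\tfrac12,\tfrac35],\quad L_2=(\tfrac35,\tfrac23],\quad L_3=(\tfrac23,1],
\end{gathered}
$$
and write $M$ for $M_1\cup M_2$.

Fix an optimal packing and delete the lighter objects from it. A large object can be accompanied only by $M$, $T$, $Q$, $TQ$ or $QQ$, and in the last two cases it lies in $L_1$. Without a large object, the only feasible contents of price above $\frac54$ are $MMT$ and $MTQQ$. So the following table lists all bins whose price exceeds $\frac54$.

| Type | Contents | Excess over $\frac54$ |
|---|---|---|
| 1 | $L_1M_2$ | $\frac14$ |
| 2 | $L_2M_1$ | $\frac14$ |
| 3 | $L_3T$ | $\frac1{12}$ |
| 4 | $L_1M_1,\ L_1T,\ L_1TQ,\ L_1QQ$ | $\frac14,\ \frac1{12},\ \frac13,\ \frac14$ |
| 5 | $MTQQ$ | $\frac1{12}$ |
| 6 | $L_2T$ | $\frac1{12}$ |
| 7 | $MMT$ | $\frac1{12}$ |

Let $a_i$ be the number of bins of type $i$. Pattern $i$ uses only objects from these bins. Unless stated otherwise, its bins have one place for each side.

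*Patterns 1, 2 and 3.* Order the bins of type $i$ by non-decreasing weight of their smaller objects. Put $h=\lceil a_i/2\rceil$, and let $\theta$ be the $h$th of these weights. One side consists of the smaller objects of the first $h$ bins, with bound $\theta$. The other consists of the large objects of the last $h$ bins, with bound $1-\theta$. This bound is valid because $a_i-h+1\ge h$. The savings are at least $a_1/4$, $a_2/4$ and $a_3/6$, which cover the excess of these types.

*Pattern 4.* One side consists of the large objects of the bins of type 4, with bound $\frac35$. The other side, which we call $X$, consists of a second heaviest object of each such bin, with bound $\frac25$. The four kinds of bins contribute savings of $\frac12,\frac13,\frac13$ and $\frac14$, which cover their excess.

*Pattern 5.* In a bin of type 5, the object from $T$ weighs less than $\frac4{15}$, and those from $Q$ weigh less than $\frac{13}{60}<\frac7{30}$. We form $\lfloor a_5/2\rfloor$ bins with two places for $T$, with bound $\frac4{15}$, and two places for $Q$, with bound $\frac7{30}$. Each saves $\frac16$. This covers the excess up to $\frac1{12}$.

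*Patterns 6 and 7.* Only one of these is used, since together with pattern 2 they would form a cycle.

If $a_7\le3a_6$, pattern 6 consists of the objects of the bins of type 6, with bounds $\frac23$ and $\frac13$. It saves $a_6/3\ge(a_6+a_7)/12$.

Otherwise, order the bins of type 7 by non-decreasing weight of their lighter medium objects. These weigh less than $\frac38$ and so lie in $M_1$. Put $h=\lfloor a_7/3\rfloor$, and let $\theta$ be the $2h$th of these weights. One side of pattern 7 consists of the lighter medium objects of the first $2h$ bins, with bound $\theta$ and two places per bin. The other consists of the objects from $T$ in the last $h$ bins, with bound $1-2\theta$. The saving is
$$\frac h3\ \ge\ \frac{a_7-2}9\ \ge\ \frac{a_6+a_7}{12}-\frac29.$$

By (10), the plan needs at most
$$\tfrac54\,\mathrm{opt}+\tfrac1{12}+\tfrac29+\tfrac12+\tfrac23+\tfrac34\ <\ \tfrac54\,\mathrm{opt}+3$$
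bins. Six patterns and four prices require at most ten open bins. Apart from the quotas, the note needs only the values $\theta$ of patterns 1, 2, 3 and 7.

Finally, suppose that unselected objects remain in the seven classes. Patterns 2, 3, 5 and the one chosen from 6 and 7 form a forest on $\mathcal F=\{L_2,L_3,M_1,T,Q\}$. The only other side that meets these classes is $X$. If $X$ is not full and some class of $\mathcal F$ is non-empty, Lemma 6.1 provides a class from which to select.

Otherwise, $X$ is full or all classes of $\mathcal F$ are empty. In both cases (11) shows that the large side of pattern 4 is not full. Moreover, $L_1$ or $M_2$ is non-empty, by (11) in the first case and by assumption in the second. These two classes can now be blocked only by pattern 1, so Lemma 6.1 applies to $\{L_1,M_2\}$. Hence the plan is executed completely. ∎

## 7. Concluding remarks

For selection algorithms with fixed classes and $o(n)$ open bins, no finite note improves the asymptotic factor $\frac32$ of [2]. Four exact weights and some counters bring it down to $\frac54$, and knowledge of all weights brings it no further. To go below $\frac54$ in this model, the classes themselves must depend on the input.

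The preparations of Section 6 start from an optimal packing, so as stated they are not efficient. The proofs work equally for any given packing $P$, with $|P|$ in place of opt, and the required parts of the sorted orders can be found by linear-time selection. Together with the scheme of [4], this gives linear running time at the cost of an arbitrarily small increase in the asymptotic factors.

Two questions remain. With $r$ input-dependent classes and arbitrary weights, the groups of [4] can serve as classes, so the best factor tends to 1 as $r$ grows. We do not know whether it is $1+O(1/r)$, as it is for weights above $c/3$. Also, the proof of Theorem 3.1 builds the instance by simulating a deterministic packing stage. It leaves open the best factor of a randomized packing stage when the instance is fixed before the coins are tossed.
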